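# A minimax study of imputation methods for class totals

Claude

*Autonomous unpublished manuscript*

**Abstract** The members of a class are to be counted among $n$ sampled units whose covariates are all recorded, but whose labels are missing at random with an unknown propensity score. The label is assumed to be determined by the covariate, through a boundary of Hölder order $\gamma\ge1$ in the unit cube of dimension $d\ge2$. The boundary is a graph, held fixed near the faces of the cube. The propensity score has Hölder order $\beta$ and is bounded below, and the covariate density is bounded above and below. The best classifier then mislabels about $M=n^\kappa$ units, where $\kappa=(d-1)/(\gamma+d-1)$. This study determines, apart from the cases of equality, when the total can be estimated with the much smaller error $\sqrt M$. If the density need not be smooth, the minimax error is of order $\sqrt M+Mn^{-\beta/d+o(1)}$. If the density also has Hölder order $\beta$, the error $\sqrt M$ is attainable when $\gamma\beta>(d-1)/2$ and $\gamma+\beta>d-d\kappa/2$, and it is exceeded by a power of $n$ when either inequality is reversed. For $\gamma>1$ the threshold therefore depends on the smoothness of the covariate density, although every covariate is observed. Nearest neighbor imputation is rate optimal in dimensions two and three when the boundary, the propensity score and the density are Lipschitz. The minimax bounds persist, up to a logarithm, when the response probability depends on the label and is smooth within the counted class.

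**Keywords** Classification · Double robustness · Minimax rate · Missing at random · Nearest neighbor imputation

## 1 Introduction

Regression imputation and inverse weighting (Horvitz and Thompson 1952) are the standard remedies for nonresponse, and they are usually compared by their asymptotic variances for a population mean. Ning and Cheng (2012) added a comparison of another kind. They deleted species labels from the iris data and asked each method to recover the number of flowers of each species. Imputation from a single nearest neighbor (NN) did best, with mean squared error below four although about a hundred labels were missing. They left open a theory for general covariate distributions and missing patterns, and they proposed a study of missingness that depends on the label.

Asymptotic variances cannot address such findings. When the label is a function of the covariate, the variance formulas for all these methods reduce to that of the complete-data mean. The error in the count is of smaller order than $\sqrt n$, and the formulas say nothing about its size.

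Let

$$(X_i,Y_i,\delta_i),\qquad i=1,\dots,n,\tag{1.1}$$

be independent and identically distributed, with $Y_i\in\{0,1\}$. The pair $(X_i,\delta_i)$ is always recorded, and $Y_i$ is recorded when $\delta_i=1$. Such a unit is called a respondent. The labels are missing at random (MAR, Rubin 1976) when

$$P(\delta=1\mid X,Y)=p(X).\tag{1.2}$$

The propensity score $p$ is unknown. The quantity of interest is the finite population total $T=\sum_{i=1}^nY_i$.

Two types of estimator will be examined. The NN estimator is

$$T_{NN}=\sum_{i=1}^n\{\delta_iY_i+(1-\delta_i)Y_{i(1)}\},\tag{1.3}$$

where $i(1)$ is the respondent nearest to $X_i$ in Euclidean distance, and zero is imputed if there is no respondent. A doubly robust (DR) estimator (Robins et al. 1994) corrects a classifier $\hat Y$ by its weighted errors:

$$T_{DR}=\sum_i\bigl[\hat Y(X_i)+\delta_iW(X_i)\{Y_i-\hat Y(X_i)\}\bigr].\tag{1.4}$$

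Suppose that an independently trained classifier makes about $M$ mistakes. With the true weight $W=1/p$, estimator (1.4) is unbiased and its error is of order $\sqrt M$. This will be called the *square-root law*. The question is how much must be known about the missing pattern for the law to hold.

The closest earlier results concern the volume of a set under uniform sampling, where the corresponding accuracy $\sqrt M/n$ is known (Korostelev and Tsybakov 1993; Gayraud 1997; Baldin and Reiß 2016; Arias-Castro et al. 2019). The correction of a set estimator by sample splitting comes from that literature. The analog of (1.3) there is the Poisson–Voronoi approximation (Heveling and Reitzner 2009; Reitzner et al. 2012). If an ordinary kernel estimate replaces an unknown sampling rate of Hölder order $\beta$, the usual product bound on the bias is $Mn^{-\beta/(2\beta+d)}$. This gives a sufficient condition for the square-root law, which will be seen to be far from necessary.

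For a population mean with noisy responses, much more is known. The limit theory of NN imputation was developed by Abadie and Imbens (2006) and Chen and Han (2024). Polynomial and sieve versions were studied by Holzmann and Meister (2024) and Han and Ding (2026). The threshold for root-$n$ estimation is reached when the smoothness orders of the regression function and the propensity score add up to $d/2$. It is the same for rough and for smooth covariate densities (Robins et al. 2009; Liu et al. 2017). These results do not resolve errors in the total below order $\sqrt n$.

This study locates the thresholds for the square-root law. Section 2 defines the model and identifies cases where the NN estimator is optimal. Section 3 gives the minimax exponent when the covariate density is only bounded above and below. Section 4 gives the threshold for a smooth density, which is strictly lower whenever the boundary is smoother than Lipschitz. It also treats missingness that depends on the label. The proofs are collected in the Appendix.

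## 2 Nearest neighbor imputation of a class total

For $a>0$, let $\|\cdot\|_{C^a}$ be the Hölder norm. It is the largest of the supremum norms of the derivatives of orders $0,\dots,\lceil a\rceil-1$ and the Hölder constants, with exponent $a-\lceil a\rceil+1$, of those of the highest order. Fix $d\ge2$, $\gamma\ge1$, $\beta>0$, $L\ge2$ and $0<\eta\le1/10$. Write $x=(x',z)$ and $X=(X',Z)$, where $z$ is the last coordinate. Let $\mathcal G$ consist of the functions $g:\mathbb R^{d-1}\to[1/4,3/4]$ that satisfy $\|g\|_{C^\gamma}\le L$ and equal $1/2$ outside $[1/4,3/4]^{d-1}$. The last requirement removes edge effects. The following conditions will be used.

- **(C1)** $Y=1\{Z\le g(X')\}$ for some $g\in\mathcal G$.
- **(C2)** Condition (1.2) holds with $\eta\le p\le1$ and $\|p\|_{C^\beta}\le L$.
- **(C3)** $X$ has a density $f$ on $[0,1]^d$ with $\eta\le f\le1/\eta$.
- **(C4)** $\|f\|_{C^\beta}\le L$.

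Denote the minimax error $\inf_{\hat T}\sup E|\hat T-T|$ by $R_n^{\rm rough}$ under (C1)–(C3), and by $R_n^{\rm smooth}$ under (C1)–(C4). Estimators may depend on the fixed parameters. Put

$$\kappa=\frac{d-1}{\gamma+d-1},\qquad M=n^\kappa,\qquad \ell=n^{-1/(\gamma+d-1)},\qquad t=\ell^\gamma .\tag{2.1}$$

Then $nt\ell^{d-1}=1$ and $M=nt=\ell^{-(d-1)}$. The boundary can be located to within a layer of thickness about $t$, which holds about $M$ units. All bounds below are for large $n$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the fixed parameters, and on $\varepsilon$ where it appears.

**Theorem 1** (a) *Assume* (C1), *and let $f\equiv1$ and $p\equiv1/2$ be known. In the worst case over $\mathcal G$, every rule for imputing the labels makes $\gtrsim M$ mistakes in expectation, and every estimator has $E|\hat T-T|\gtrsim\sqrt M$.*

(b) *Assume* (C1)–(C4) *with $\gamma=1$ and $\beta\le1$. Then*

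$$E|T_{NN}-T|\lesssim\sqrt M+Mn^{-\beta/d}.\tag{2.2}$$

*In particular, $T_{NN}$ attains the minimax order $\sqrt M$ when $(d-1)/2\le\beta\le1$.*

Part (a) is a standard argument, and part (b) adapts the Poisson–Voronoi symmetry to unequal intensities. The NN rule makes nearly equal numbers of mistakes on the two sides of the boundary, and these cancel in the total. The cancellation uses the smoothness of $f$ as well as that of $p$. The next two sections allow all estimators, all dimensions and all orders of smoothness.

## 3 Rough covariate densities

**Theorem 2** *For every $\varepsilon>0$,*

$$\sqrt M+Mn^{-\beta/d-\varepsilon}\ \lesssim\ R_n^{\rm rough}\ \lesssim\ \sqrt M+Mn^{-\beta/d+\varepsilon}.\tag{3.1}$$

*Let $\beta_{\rm rough}=d\kappa/2$. Then $R_n^{\rm rough}\asymp\sqrt M$ if $\beta>\beta_{\rm rough}$, and $R_n^{\rm rough}\ge n^c\sqrt M$ for some $c>0$ if $\beta<\beta_{\rm rough}$.*

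The upper bound is attained by an estimator of type (1.4). Fix a small $\varepsilon>0$ and a large integer $J$. Partition $[0,1]^d$ into cubes $Q$ of side $h$, where $h^d\asymp n^{\varepsilon-1}$. Write $\lambda=pf$ for the subdensity of the respondents. Divide the units into $J+3$ groups of nearly equal size. The total of each group is estimated with the help of the other $J+2$ groups, as follows.

1. From the first of these groups, choose $\hat g\in\mathcal G$ that classifies all its respondents correctly. Put $\hat Y(x)=1\{z\le\hat g(x')\}$.

2. From the second group $I$, choose a product $\tilde\lambda=\tilde p\tilde f$ allowed by the model such that
$$\Bigl|\int_Q\pi\tilde\lambda-\frac1{|I|}\sum_{i\in I}\delta_i\pi(X_i)1_Q(X_i)\Bigr|\le h^dn^{-\varepsilon/3}\tag{3.2}$$
for every $Q$ and every monomial $\pi$ of degree at most $2\lceil\beta\rceil$. The monomials are taken in coordinates that map $Q$ onto the unit cube. If there is no such product, choose any allowed one.

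3. From the remaining groups $I_1,\dots,I_J$ and a kernel $H$, compute $W_0=0$ and
$$W_j(x)=\int H(x,y)\tilde\lambda(y)W_{j-1}(y)\,dy+\frac1{|I_j|}\sum_{i\in I_j}H(x,X_i)\{1-\delta_iW_{j-1}(X_i)\}.\tag{3.3}$$

4. Apply (1.4) with $W=W_J$ to the group being counted, and truncate the result to $[0,n]$.

The $J+3$ results are added. The choices in Steps 1 and 2 are made from fixed countable dense sets, so that they are measurable.

For Theorem 2, $H(x,y)=0$ unless $x$ and $y$ lie in the same cube $Q$. In that case

$$H(x,y)=\boldsymbol\pi(x)^\top\tilde G_Q^{-1}\boldsymbol\pi(y),\qquad\tilde G_Q=\int_Q\boldsymbol\pi\boldsymbol\pi^\top\tilde\lambda,\tag{3.4}$$

where $\boldsymbol\pi$ lists the monomials of degree at most $\lceil\beta\rceil$. Recursion (3.3) is a sample-split form of the higher-order corrections of Robins et al. (2008) and Liu et al. (2017); see also Newey and Robins (2018).

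The main content of Theorem 2 is the lower bound. The factor $n^{-\beta/d}$ measures how far $p$ can depart from a polynomial between neighboring sample points. A rough density can steer the units near the boundary toward places where $p$ is slightly high or slightly low, according to their labels. The proof conceals this by two nested moment-matching constructions. Moment matching is a known device (Lepski et al. 1999; Wu and Yang 2019), and rough designs have also been used in lower bounds for variance estimation (Aronow and Lopatto 2026).

## 4 Smooth covariate densities

**Theorem 3** *Let*

$$\beta_{\rm smooth}=\max\Bigl\{\frac{d-1}{2\gamma},\ d-\gamma-\frac{d\kappa}2\Bigr\}.\tag{4.1}$$

(a) *For every $\varepsilon>0$,*

$$R_n^{\rm smooth}\lesssim\sqrt M+n^\varepsilon\bigl\{Mt^\beta+n^{1-(\gamma+\beta)/d}\bigr\}.\tag{4.2}$$

*Consequently $R_n^{\rm smooth}\asymp\sqrt M$ if $\beta>\beta_{\rm smooth}$.*

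(b) *If $\beta<\beta_{\rm smooth}$, then $R_n^{\rm smooth}\ge n^c\sqrt M$ for some $c>0$. This holds even if $f\equiv1$ is known.*

The estimator is that of Sect. 3, with a kernel that follows the estimated boundary. Let $\psi_d$ and $\psi_{d-1}$ be smooth compactly supported kernels on $\mathbb R^d$ and $\mathbb R^{d-1}$. Each has integral one and vanishing moments of orders $1,\dots,\lceil\max(\beta,\gamma)\rceil$. Define

$$S_u\Phi(x)=\int\psi_d(y)\Phi(x+uy)\,dy.$$

Put $t_*=h^{d\gamma/(\gamma+d-1)}$, and let $\mathcal U$ contain those of $h/2,h/4,\dots$ that are at least $t_*$. To each thickness $u\in\mathcal U$ attach the length $s=s(u)$ given by $s^{d-1}u=h^d$. Then $u\le s$ and $s^\gamma\le t_*\le u$. With $g_u(x')=\int\psi_{d-1}(y)\hat g(x'+sy)\,dy$, define

$$A_u\Phi(x',z)=\int\psi_{d-1}(y)\,\Phi\bigl(x'+sy,\ z+g_u(x'+sy)-g_u(x')\bigr)\,dy.\tag{4.3}$$

This operator averages along vertical translates of the smoothed boundary. Finally let

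$$K=S_h+\sum_{u\in\mathcal U}A_u(S_u-S_{2u}),\qquad H(x,y)=K(x,y)/\tilde\lambda(x),\tag{4.4}$$

where $K(x,y)$ is the integral kernel of $K$. Every window in (4.4) has volume of order $h^d$, and their shapes range from cubes to thin curved plates. Smoothing each frequency band along an edge is an idea from bandelet approximation (Le Pennec and Mallat 2005).

The two extreme shapes give the two bias terms in (4.2), and part (b) shows that both resulting conditions are needed. The thin plates give the condition $\gamma\beta>(d-1)/2$, which involves the product of the smoothness orders. This condition alone determines the threshold when $d=2$ or $\gamma\ge d$.

Table 1 compares the thresholds with the sufficient condition $\beta\ge d(d-1)/(2\gamma)$ obtained from the plug-in bound of Sect. 1. The identities

$$\frac{d\kappa}2-\frac{d-1}{2\gamma}=\frac{(d-1)^2(\gamma-1)}{2\gamma(\gamma+d-1)},\qquad d\kappa-(d-\gamma)=\frac{\gamma(\gamma-1)}{\gamma+d-1}$$

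show that $\beta_{\rm smooth}<\beta_{\rm rough}$ for every $\gamma>1$.

**Table 1** Orders $\beta$ above which the square-root law holds

| $d$ | $\gamma$ | $\kappa$ | Plug-in bound | $\beta_{\rm rough}$ | $\beta_{\rm smooth}$ |
|---|---|---|---|---|---|
| 2 | 1 | 1/2 | 1 | 1/2 | 1/2 |
| 2 | 2 | 1/3 | 1/2 | 1/3 | 1/4 |
| 4 | 1 | 3/4 | 6 | 3/2 | 3/2 |
| 4 | 2 | 3/5 | 3 | 6/5 | 4/5 |
| 4 | 3 | 1/2 | 2 | 1 | 1/2 |
| 10 | 9 | 1/2 | 5 | 5/2 | 1/2 |

The response probability may also depend on the label. Under (C1), this amounts to a propensity score that jumps along the unknown boundary.

**Theorem 4** *Replace* (C2) *by $P(\delta=1\mid X,Y)=p_Y(X)$, where $\eta\le p_0,p_1\le1$, $\|p_1\|_{C^\beta}\le L$, and $p_0$ is only measurable. Then the lower bounds of Theorems 2 and 3 remain valid. The upper bounds in* (3.1) *and* (4.2) *hold with $\sqrt M\log n$ in place of $\sqrt M$.*

## 5 Discussion

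Under the conditions of Sect. 2, counting a class can be much easier than classifying its members, even when the missing pattern is unknown. Theorems 2 and 3 show how smooth the pattern must be for the full gain. They also confirm, in a minimax sense, the concern of Ning and Cheng (2012) about the covariate distribution. All covariates are observed, and the total is defined without reference to their density. Yet for $\beta_{\rm smooth}<\beta<\beta_{\rm rough}$ the square-root law holds with smooth densities and fails for every estimator with rough ones. The root-$n$ threshold for a population mean has no such gap.

Several questions are not settled here. The cases of equality at the thresholds remain open, except those covered by Theorem 1(b). Below $\beta_{\rm smooth}$, the exact exponent for smooth densities is not determined. The DR estimators use known smoothness orders and many sample splits, so they establish what is attainable and are not offered as procedures for small samples. Finally, the labels are assumed free of noise, and overlapping classes would need a separate analysis.

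## Appendix: Proofs

The *core* of a cube is the concentric cube of half the side. The *bump* of a cube is a rescaled copy of a fixed smooth function with values in $[0,1]$, positive exactly on the interior and equal to one on the core. Choose $m\asymp M$ cubes of side $\ell$ in $[1/4,3/4]^{d-1}$, at mutual distance at least $\ell$. Call them *blocks*, and let $\phi_1,\dots,\phi_m$ be their bumps. Put $t_0=c_0t$, where $c_0\le1/2$ is small enough for all boundaries constructed below to lie in $\mathcal G$.

Le Cam's argument is used in the following form. Suppose that two priors give laws of the observed data within total variation distance $1/2$. Suppose also that, for some statistic $T^0$, the event $T-T^0\ge\Delta$ has probability at least $0.9$ under one prior, and $T-T^0\le-\Delta$ has probability at least $0.9$ under the other. The sign of $\hat T-T^0$ is a test between the priors, and one of its error probabilities is at least $1/4$. The minimax error is therefore at least $0.15\Delta$.

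### A.1 Proof of Theorem 1

(a) Let $g=\frac12+t_0\sum_kV_k\phi_k$, where the $V_k$ are independent and uniform on $\{0,1\}$. The region $\{\frac12<z\le\frac12+t_0\phi_k(x')\}$ has volume of order $1/n$. With probability bounded away from zero, it contains exactly one unit, and that unit is a nonrespondent. Let $m'$ count such regions, so that $Em'\gtrsim m$. Given the data and the other $V_k$, the labels of these $m'$ units are independent fair coins. Any rule mislabels half of them on average. Any estimator of $T$ has conditional mean absolute error $\gtrsim\sqrt{m'}\ge m'/\sqrt m$. Taking expectations proves (a).

(b) Extend $\lambda$ by zero outside the unit cube. With $r=|x-y|$ and $B(x,r)$ the Euclidean ball, put

$$q(x,y)=(f-\lambda)(x)\,\lambda(y)\Bigl\{1-\int_{B(x,r)}\lambda\Bigr\}^{n-2}\lesssim e^{-cnr^d}.$$

Write $Y(x)=1\{z\le g(x')\}$. Apart from an exponentially small term,

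$$E(T_{NN}-T)=\frac{n(n-1)}2\iint\{Y(y)-Y(x)\}\{q(x,y)-q(y,x)\}\,dx\,dy.$$

If $x$ is at distance at least $2r$ from the faces of the cube, Hölder continuity gives

$$|q(x,y)-q(y,x)|\lesssim r^\beta(1+nr^d)e^{-cnr^d}.$$

For a fixed displacement $y-x$, the points $x$ with $Y(x)\ne Y(y)$ have volume $\lesssim r$. Those of them within $2r$ of a face have volume $\lesssim r^2\lesssim r^{1+\beta}$. The absolute bias is thus at most a constant times

$$n^2\int_0^\infty r^{d+\beta}(1+nr^d)e^{-cnr^d}\,dr\asymp n^{1-(1+\beta)/d}=Mn^{-\beta/d}.$$

For the variance, delete unit 1. If it is a nonrespondent, $T_{NN}-T$ changes only when that unit was mislabeled. This requires that no respondent be closer to $X_1$ than the boundary is, which has probability $\lesssim n^{-1/d}$.

Suppose that unit 1 is a respondent. Let $r_i$ be the larger of $|X_i-X_1|$ and the distance from $X_i$ to the boundary. Let $\xi_i$ indicate that no respondent other than units 1 and $i$ is closer to $X_i$ than $r_i$. The imputed label of unit $i$ can change only if $\xi_i=1$. Given $X_1,X_2,X_3$, the expectations of $\xi_2$ and $\xi_2\xi_3$ are at most $e^{-cnr_2^d}$ and $e^{-cn(r_2^d+r_3^d)/2}$. Integration yields $E\xi_2\lesssim n^{-1-1/d}$ and $E\xi_2\xi_3\lesssim n^{-2-1/d}$.

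The mean squared change is therefore $\lesssim n^{-1/d}$. The inequality of Efron and Stein (1981) gives $\operatorname{Var}(T_{NN}-T)\lesssim n^{1-1/d}=M$, and (2.2) follows. ∎

### A.2 Two lemmas for the upper bounds

**Lemma 1** *Outside an event of probability $O(n^{-2})$,*

$$\|\hat g-g\|_1\lesssim t,\qquad\|\hat g-g\|_\infty\le t\log^2n,\qquad\Bigl|\int_Q\pi(\tilde\lambda-\lambda)\Bigr|\le2h^dn^{-\varepsilon/3}$$

*for all $Q$ and $\pi$ in* (3.2). *Under* (C4), *also $\|\tilde\lambda-\lambda\|_\infty\lesssim n^{-c}$ for some $c>0$ that does not depend on $J$.*

*Proof* The class $\mathcal G$ has a $t$-net in the supremum norm whose log-cardinality is $\lesssim t^{-(d-1)/\gamma}=M$ (Kolmogorov and Tikhomirov 1961). For a net point $\bar g$, consider the points between the graphs of $g$ and $\bar g$ at vertical distance more than $t$ from the latter. If $\|\hat g-\bar g\|_\infty\le t$, then $\hat g$ misclassifies this whole region, whose volume is at least $\|\hat g-g\|_1-2t$. A fixed region of volume at least $Ct$ contains no respondent of the first group with probability at most $e^{-cCM}$. A union bound with $C$ large proves the first claim.

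Let $\tau=\|\hat g-g\|_\infty$. The function $(\hat g-g)(\tau^{1/\gamma}\cdot)/\tau$ has a bounded supremum norm and a bounded Hölder constant of the highest order. By interpolation it has a bounded Lipschitz constant. Hence $|\hat g-g|\ge\tau/2$ on a ball of radius $c\tau^{1/\gamma}$.

Put $t_1=t\log^2n$, and fix a grid in $\mathbb R^{d-1}$ whose mesh is a small multiple of $t_1^{1/\gamma}$. If $\tau>t_1$, then over some grid cell the strip of height $t_1/2$ just above or just below the graph of $g$ contains no respondent of the first group. There are polynomially many strips, each of volume $\gtrsim n^{-1}\log^2n$. This proves the second claim.

By Bernstein's inequality, $\lambda$ itself satisfies (3.2) with half the tolerance, except with probability $O(n^{-2})$. This gives the third claim. Under (C4), taking $\pi=1$ gives $\|\tilde\lambda-\lambda\|_\infty\lesssim n^{-\varepsilon/3}+h^{\min(\beta,1)}$. ∎

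Because of the truncation, the exceptional event contributes $O(1/n)$ to the error. From now on, condition on Steps 1 and 2 and assume the conclusions of Lemma 1.

Put $e(x)=Y(x)-\hat Y(x)$, so that $e^2=|e|$ and $n\|e\|_1\lesssim M$. Before truncation, the error for the group being counted is $\sum_i\{\delta_iW(X_i)-1\}e(X_i)$. Given $W$, its terms are independent with mean $\int e(\lambda W-f)$. Its mean absolute value is therefore at most a constant times

$$n\Bigl|\int e(\lambda EW-f)\Bigr|+n\operatorname{Var}^{1/2}\Bigl(\int e\lambda W\Bigr)+\Bigl\{n\int|e|(1+EW^2)\Bigr\}^{1/2}.\tag{A.1}$$

Regard $H$ as an integral operator with adjoint $H^*$, and put $w_j=EW_j$. Then

$$w_0=0,\qquad w_j=H\{f+(\tilde\lambda-\lambda)w_{j-1}\}.\tag{A.2}$$

**Lemma 2** *Suppose that $\int|H(x,y)|\,dy$ and $\int|H(x,y)|\,dx$ are at most $B$, where $1\le B\lesssim\log n$, and that $\sup|H|\lesssim h^{-d}\log n$. Then $\operatorname{Var}W_J(x)\le1$ for all $x$. For every bounded $v$,*

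$$\operatorname{Var}\Bigl(\int vW_J\Bigr)\lesssim n^{-1}B^{4J}\|H^*v\|_2^2 .$$

*Proof* By (A.2), $\sup|w_j|\lesssim B^j$. Suppose inductively that $\operatorname{Var}W_k(x)\le1$ for all $k<j$, so that $EW_k(x)^2\lesssim B^{2J}$. Let $\Xi$ denote multiplication by $\tilde\lambda-\lambda$. Let $\nu_k$ be the sample average in step $k$ of (3.3), centered given $W_{k-1}$. Then

$$W_j-w_j=\sum_{k=1}^j(H\Xi)^{j-k}\nu_k,$$

and the summands are martingale differences. The integral of $v$ against the $k$th summand is a centered average of $v_k(X_i)\{1-\delta_iW_{k-1}(X_i)\}$, where $v_k=(H^*\Xi)^{j-k}H^*v$. Schur's test gives $\|v_k\|_2\lesssim B^J\|H^*v\|_2$. This proves the variance bound for $\int vW_j$.

The same calculation applies to evaluation at $x$, with $H(x,\cdot)$ in place of $H^*v$. It gives $\operatorname{Var}W_j(x)\lesssim n^{-1}B^{4J+1}\sup|H|=o(1)$, which completes the induction. ∎

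### A.3 Proof of Theorem 2

*Upper bound.* The eigenvalues of $\tilde G_Q$ and of $G_Q=\int_Q\boldsymbol\pi\boldsymbol\pi^\top\lambda$ are of order $h^d$. So kernel (3.4) satisfies Lemma 2 with $B\lesssim1$, and the last two terms of (A.1) are $\lesssim\sqrt M$.

On $Q$, write $w_j=\boldsymbol\pi^\top b_j$ and put $b=G_Q^{-1}\int_Q\boldsymbol\pi f$. Equation (A.2) becomes

$$b_j-b=\tilde G_Q^{-1}(\tilde G_Q-G_Q)(b_{j-1}-b).$$

Hence $|b_J-b|\lesssim n^{-J\varepsilon/3}\lesssim h^\beta$ for large $J$. The polynomial $\boldsymbol\pi^\top b$ is the projection of $1/p$ in $L^2(Q,\lambda)$. This projection is bounded in the supremum norm and reproduces Taylor polynomials, so $|w_J-1/p|\lesssim h^\beta$. The first term of (A.1) is thus $\lesssim Mh^\beta$. Since $\varepsilon$ is arbitrary, the upper bound follows.

*Lower bound: the priors.* Fix $\varepsilon>0$ and an integer $J>1+1/\varepsilon$. By linear independence of the powers of $x$, there are functions $\theta,\vartheta:[1,2]\to[-\frac12,\frac12]$ such that

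$$\int\theta(x)x^i\,dx=0\quad(0\le i\le J),\qquad\int\theta(x)x^{-1}\,dx>0,$$

$$\int\vartheta(x)x^i\,dx=0\quad(2\le i\le J),\qquad\int\vartheta(x)x\,dx>0.$$

Consider the regions $U_k=\{\frac12<z\le\frac12+n^{-\varepsilon}t_0\phi_k(x')\}$, each of volume $\asymp n^{-1-\varepsilon}$. Cover the unit cube by a grid of cubes $Q_j$ of side $h_0=n^{-(1+\varepsilon)/d}$, with bumps $\chi_j$. No cube meets two regions, since $h_0=o(\ell)$. By averaging over translations, place the grid so that at least a fraction $2^{-d}$ of $\bigcup_kU_k$ lies in the cores.

Give each cube a variable $\Lambda_j$, uniform on $[1,2]$, and a fair sign $\sigma_j$. Give each region a variable $\Gamma_k$, uniform on $[1,2]$, and two fair signs $\zeta_k$ and $\omega_k$. Let $E_0$ denote expectation when all these variables are independent. The two priors have densities

$$\prod_k\{1\pm\zeta_k\omega_k\vartheta(\Gamma_k)\}$$

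with respect to this law.

Take $g=\frac12+n^{-\varepsilon}t_0\sum_k1\{\zeta_k=1\}\phi_k$, so that $U_k$ has label one exactly when $\zeta_k=1$. With $a=ch_0^\beta$ and $c$ small, define on $Q_j$

$$p=\frac12\Bigl(1-\frac{a\sigma_j\chi_j}{\Lambda_j}\Bigr),\qquad
\bar f=\begin{cases}\Gamma_k\{1+\omega_k\sigma_j\theta(\Lambda_j)\}/(2p)&\text{on }Q_j\cap U_k,\\ \Lambda_j&\text{elsewhere in }Q_j.\end{cases}$$

Then $1/\{2(1+a)\}\le\bar f\le3/(1-a)$. Conditions (C1)–(C3) hold with $f=\bar f/\int\bar f$.

*The priors cannot be distinguished.* Consider a Poisson process of covariates with intensity $4n\bar f$, marked by the response indicators and the observed labels. It has at least $n$ points with probability tending to one, and $n$ of them chosen at random form the required sample. It therefore suffices to compare the two mixtures of Poisson laws. The cubes meeting one region form a *cluster*. Different clusters are independent, and the law outside the clusters is the same under both priors.

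Superposition of point configurations defines a convolution of finite signed measures, for which the total variation norm $\|\cdot\|$ is submultiplicative. A Poisson law with intensity measure $\mu$ is the convolution exponential $\exp(D_\mu)$. Here $D_\mu$ places $\mu$ on the one-point configurations and minus its total mass on the empty configuration. Thus $D_\mu$ is linear in $\mu$, and its norm is twice the total mass of $\mu$.

Fix a cluster and drop the index $k$. On $Q_j\setminus U$ the labels are nonrandom, and the respondents and nonrespondents have intensities $2n(\Lambda_j\mp a\sigma_j\chi_j)$. These are affine in $\Lambda_j$ and have mass $\lesssim n^{-\varepsilon}$. Let $\Pi_j$ be the corresponding Poisson law. The terms of orders at most $J$ in its exponential series are annihilated by $\theta$. Hence

$$\|E_0\{\sigma_j\theta(\Lambda_j)\Pi_j\}\|\lesssim n^{-\varepsilon J}.\tag{A.3}$$

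On $U$ the law is $\exp\{\Gamma(D^1+D^0)\}$, where $D^1$ comes from the respondents and $D^0$ from the nonrespondents. Both have norm $\lesssim n^{-\varepsilon}$, and neither depends on $\Gamma$. The measure $D^0$ does not depend on $\zeta$, because nonrespondents show no label. Moreover,

$$D^1=\sum_j\{1+\omega\sigma_j\theta(\Lambda_j)\}D_j(\zeta),$$

where $D_j(\zeta)$ depends only on $\zeta$ and $\sum_j\|D_j(\zeta)\|\lesssim1$. The difference between the two laws of the cluster is

$$2E_0\Bigl[\zeta\omega\vartheta(\Gamma)\,\exp\{\Gamma(D^1+D^0)\}\otimes\bigotimes_j\Pi_j\Bigr].$$

Expand the exponential and treat its terms in turn.

- The constant term and the term $\Gamma D^0$ vanish on averaging over $\zeta$.
- The terms of orders $2,\dots,J$ vanish on averaging over $\Gamma$.
- The terms of higher order have total norm $\lesssim n^{-\varepsilon J}$.
- In the term $\Gamma D^1$, averaging over $\omega$ leaves only the summands containing $\sigma_j\theta(\Lambda_j)$. By (A.3) and independence, they have total norm $\lesssim n^{-\varepsilon J}$.

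Summing over the clusters, the total variation distance is $\lesssim Mn^{-\varepsilon J}\to0$.

*The totals differ.* Let $T'=\sum_k\zeta_k\#\{i:X_i\in U_k\}$. Then $T-T'/2$ is a function of the covariates. For $x\in Q_j\cap U_k$, the expectations under the two priors are

$$E_\pm\{\zeta_k\bar f(x)\}=\pm E_0\{\Gamma\vartheta(\Gamma)\}\;a\chi_j(x)\,\bigl[E_0\{\theta(\Lambda)/\Lambda\}+O(a^2)\bigr].$$

So $T''=n\sum_k\zeta_k\int_{U_k}\bar f$ has mean $\pm\Delta$, where $\Delta\asymp aMn^{-\varepsilon}$. It is a sum of $m$ independent bounded terms, and its variance is $\lesssim M$. Given the parameters, $T'$ has mean $T''/\int\bar f$ and variance $\lesssim M$.

If $\Delta\ge C\sqrt M$ with $C$ large, Chebyshev's inequality and Le Cam's argument give $R_n^{\rm rough}\gtrsim\Delta$. Otherwise Theorem 1(a) gives the same conclusion. Since $\Delta\asymp Mn^{-\beta/d-\varepsilon(1+\beta/d)}$ and $\varepsilon$ is arbitrary, this and Theorem 1(a) prove (3.1). ∎

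### A.4 Proof of Theorem 3(a)

*Size of the kernel.* The operator $A_u$ averages compositions with measure-preserving maps. Each of the $O(\log n)$ terms of $K$ therefore has bounded row and column integrals in absolute value.

The kernel of $S_u-S_{2u}$ has size $\lesssim u^{-d}$ and range $\lesssim u$. In (4.3), the values of $y$ for which $x'+sy$ is within $Cu$ of a given point have measure $\lesssim(u/s)^{d-1}$. So the kernel of $A_u(S_u-S_{2u})$ has size $\lesssim u^{-1}s^{1-d}=h^{-d}$ and range $\lesssim s$. Lemma 2 thus applies with $B\lesssim\log n$.

The support of $e$ lies in $[1/5,4/5]^d$, and the range of $K$ tends to zero. In computing $w_J$ on this support, $f$ and $\xi=1-\lambda/\tilde\lambda$ may therefore be multiplied by a smooth cutoff equal to one on $[1/8,7/8]^d$, and regarded as functions on $\mathbb R^d$. Both have bounded $C^\beta$ norm, and $\|\xi\|_\infty\lesssim n^{-c}$.

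*Action on smooth functions.* Let $\|F\|_{C^\beta}\le1$ and put $\Phi_u=(S_u-S_{2u})F$. The vanishing moments give $|D^i\Phi_u|\lesssim u^{\beta-i}$ for each fixed order $i\ge0$. Since $\hat g$ is Lipschitz, $|D^ig_u|\lesssim s^{1-i}\le u^{1-i}$ for $i\ge1$. The chain rule yields $|D^iA_u\Phi_u|\lesssim u^{\beta-i}$, and hence $\|A_u\Phi_u\|_{C^\beta}\lesssim1$. It follows that

$$\|KF\|_{C^\beta}\lesssim\log n,\qquad\|F-KF\|_\infty\lesssim h^\beta.\tag{A.4}$$

The main step is the sharper bound

$$\Bigl|\int e(F-KF)\Bigr|\lesssim(t_*^{1+\beta}+h^{\gamma+\beta})\log n.\tag{A.5}$$

Let $u_*$ be the least element of $\mathcal U\cup\{h\}$, so that $u_*<2t_*$. Then

$$F-KF=(F-S_{u_*}F)+\sum_{u\in\mathcal U}(\Phi_u-A_u\Phi_u).$$

The first term contributes $\lesssim\|e\|_1t_*^\beta\lesssim t_*^{1+\beta}$ to (A.5). For $u\in\mathcal U$, define

$$\Psi(x',b)=\int_0^b\Phi_u\{x',g_u(x')+z\}\,dz.$$

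By (4.3), the corresponding integral of $A_u\Phi_u$ is $\int\psi_{d-1}(y)\Psi(x'+sy,b)\,dy$. A translation of $x'$ then gives

$$\int e(\Phi_u-A_u\Phi_u)=\mathcal I(g-g_u)-\mathcal I(\hat g-g_u),$$

where

$$\mathcal I(\rho)=\iint\psi_{d-1}(y)\bigl[\Psi\{x',\rho(x')\}-\Psi\{x',\rho(x'-sy)\}\bigr]\,dy\,dx'.$$

Both choices of $\rho$ have bounded support and bounded $C^\gamma$ norm, and they satisfy $\|\rho\|_\infty\lesssim t\log^2n+s^\gamma\lesssim u$.

Fix $x'$. By interpolation, the function $y\mapsto\rho(x'-u^{1/\gamma}y)/u$ has bounded $C^\gamma$ norm. The function $b\mapsto\Psi(x',ub)/u^{1+\beta}$ vanishes at zero and has bounded derivatives of each fixed positive order. Their composition therefore has bounded $C^\gamma$ norm. The inner integral in $\mathcal I(\rho)$ is $u^{1+\beta}$ times the error at the origin made by smoothing this composition with bandwidth $s/u^{1/\gamma}$. Consequently

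$$|\mathcal I(\rho)|\lesssim u^{1+\beta}(s/u^{1/\gamma})^\gamma=u^\beta s^\gamma.$$

The quantity $u^\beta s(u)^\gamma$ is proportional to a power of $u$. On $[t_*,h]$ it is at most the larger of its endpoint values, which are $t_*^{1+\beta}$ and $h^{\gamma+\beta}$. Summing over $\mathcal U$ proves (A.5).

*Bias.* Now put $F=\sum_{j=0}^{J-1}(\xi K)^jf$. By (A.4), $\|F\|_{C^\beta}\lesssim\log^Jn$. Equation (A.2) gives $\tilde\lambda w_J=KF$. Since $\xi KF=F-f+(\xi K)^Jf$,

$$\lambda w_J-f=(1-\xi)KF-f=-(F-KF)-(\xi K)^Jf.\tag{A.6}$$

The last term is $\lesssim(n^{-c}\log n)^J\le1/n$ for large $J$. By (A.5), the first term of (A.1) is at most a constant times

$$1+n(t_*^{1+\beta}+h^{\gamma+\beta})\log^{J+1}n.$$

*Variance.* By (A.4) and (A.6), $w_J$ is bounded on the support of $e$. With Lemma 2, the third term of (A.1) is $\lesssim\sqrt M$.

For the second term, put $v=e\lambda/\tilde\lambda$, so that $H^*(e\lambda)=K^*v$. The support of $v$ has vertical thickness $\lesssim t\log^2n$. The term of $K^*v$ with index $u$ is therefore at most a constant times

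$$h^{-d}s^{d-1}t\log^2n=(t/u)\log^2n.$$

The same bound, with $u=h$, holds for the term $S_h$. Since $t/t_*$ is of the order of a negative power of $n$, $\|K^*v\|_\infty\lesssim n^{-c}$ for some $c>0$. Hence

$$\|K^*v\|_2^2\le\|K^*v\|_\infty\|K^*v\|_1\lesssim n^{-c}\|e\|_1\log n.$$

By Lemma 2, the second term of (A.1) is $o(\sqrt M)$.

Finally, $t_*\lesssim tn^\varepsilon$ and $h\lesssim n^{-1/d+\varepsilon}$. Renaming $\varepsilon$ proves (4.2). The two terms in braces in (4.2) are smaller than $\sqrt M$ by a power of $n$ exactly when $\beta$ exceeds the respective entries of (4.1). Theorem 1(a) supplies the matching lower bound. ∎

### A.5 Proof of Theorem 3(b)

The proof correlates small perturbations of the boundary and the propensity score, as Robins et al. (2009) did for a regression function. There is no response noise to conceal these perturbations, so a random displacement of the boundary on a coarser scale is added for that purpose.

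*The priors.* Let $s$ and $u$ be negative powers of $n$ such that

$$s=o(\ell),\qquad u\ge t,\qquad N:=ns^{d-1}u\le1.$$

Fill a fixed fraction of the core of each block with disjoint cubes of side $s$, called *columns*. Let $\alpha_j(x')$ be the bump of the core of column $j$. The *box* of the column is its product with $[\frac12-2u,\frac12+2u]$. Let $\chi_j(x)$ be the product of the bumps of these two factors. Then $\chi_j=1$ wherever $\alpha_j>0$ and $|z-\frac12|\le u$.

Let $V_k$ be uniform on $[0,1]$, and let $P(\sigma_j=\pm1)=(1\mp a)/2$, all independently. Here $a\le c\min(s,u)^\beta$ with $c$ small. Put $\omega=(s/\ell)^\gamma$. The two priors take $f\equiv1$ and

$$p=\frac12\Bigl(1+\sum_j\frac{a\sigma_j}{1-a\sigma_j}\chi_j\Bigr),\qquad
g=\frac12+t_0\sum_kV_k\phi_k\pm\omega t_0\sum_j\sigma_j\alpha_j.$$

Since $\omega t_0=c_0s^\gamma$, conditions (C1)–(C4) hold.

*The totals differ.* Given the parameters, $T-\#\{i:Z_i\le\frac12\}$ has mean $n\int(g-\frac12)$ and variance $\lesssim M$. This mean is a sum of $m$ independent bounded contributions from the blocks, so its prior variance is also $\lesssim M$. As $E\sigma_j=-a$, its expectations under the two priors differ by a quantity of order

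$$\Delta=a\omega M=ans^\gamma.$$

*Reduction to one block.* The covariates and response indicators have the same joint law under both priors. Given them, the $\sigma_j$ are independent, and the $V_k$ are independent of the $\sigma_j$ and retain their prior law. Labels in different blocks are thus conditionally independent. Write

$$\mathsf h^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2,\qquad\mathsf d(P,P')=\sum\frac{(P-P')^2}{P+P'},$$

and recall that $\mathsf h^2\le\mathsf d\le2\mathsf h^2$. The squared Hellinger distance between the two data laws is at most the expected sum of the conditional squared distances for the blocks.

Fix block $k$. A unit over this block is *active* if $|Z_i-\frac12|\le2t_0$. The other units over the block have labels fixed by their covariates. An active unit is *movable* if $\alpha_j(X_i')>0$ for some $j$. Let $q$ be the number of active units. For a movable unit $i$, let $N_i$ be the number of other units in its box.

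Put $b_i=(Z_i-\frac12)/\{t_0\phi_k(X_i')\}$. An active unit has label one exactly when

$$V_k\ge b_i\mp\omega\sum_j\sigma_j\alpha_j(X_i').$$

These thresholds are within $\omega$ of $b_i$, and they equal $b_i$ unless the unit is movable. Let $P_\sigma$ be the law of the observed labels in the block under the first prior, given the signs and averaged over $V_k$. Under the second prior this law is $P_{-\sigma}$.

*Information in the labels.* Let $r_i$ be the distance from $b_i$ to the nearest of $0$, $1$ and the values $b_{i'}$ of the other active units. Pass from $P_\sigma$ to $P_{-\sigma}$ by moving one threshold at a time. One move changes the labels for a set of values of $V_k$ of length at most $2\omega$, so it has $\mathsf h^2\le4\omega$. If $r_i\ge4\omega$, the move either changes nothing or transfers mass at most $2\omega$ between two label patterns, each of probability at least $r_i/2$. It then has $\mathsf h^2\lesssim\omega^2/r_i$. By the triangle inequality,

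$$\max_\sigma\mathsf d(P_\sigma,P_{-\sigma})\lesssim q\sum_{i\ {\rm movable}}\frac{\omega^2}{\max(\omega,r_i)}.\tag{A.7}$$

*Information in the response indicators.* Only columns that contain a movable respondent affect $P_\sigma$. Such a respondent $i$ contributes the likelihood factor $1/\{2(1-a\sigma_j)\}$, which exactly cancels the dependence of the prior weight $(1-a\sigma_j)/2$ on $\sigma_j$. Every other unit in the box changes the log odds of $\sigma_j$ by $O(a)$. The conditional mean of $\sigma_j$ is therefore $O(aN_i)$.

Let $\mu$ be the conditional law of the signs of these columns, and put $\mu^-(\sigma)=\mu(-\sigma)$. As $\mu$ is a product law,

$$\mathsf d(\mu,\mu^-)\lesssim a^2\sum_{i\ {\rm movable}}N_i^2.\tag{A.8}$$

*The two bounds multiply.* The conditional laws of the labels are $\bar P_\pm=\sum_\sigma\mu(\sigma)P_{\pm\sigma}$. They satisfy

$$\bar P_+\pm\bar P_-=\frac12\sum_\sigma\{\mu(\sigma)\pm\mu^-(\sigma)\}(P_\sigma\pm P_{-\sigma}).$$

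The Cauchy–Schwarz inequality gives

$$\mathsf d(\bar P_+,\bar P_-)\le\tfrac12\,\mathsf d(\mu,\mu^-)\max_\sigma\mathsf d(P_\sigma,P_{-\sigma}).\tag{A.9}$$

The right sides of (A.7) and (A.8) depend only on the covariates. Condition on all $X_i'$, on the set of active units, and on the heights of the other units. This fixes $q$ and the $N_i$. Each movable $b_i$ is then uniform on $[-2,2]$ and independent of the other values $b_{i'}$. The conditional expectation of $1/\max(\omega,r_i)$ is thus $\lesssim q\log n$, and that of the right side of (A.7) is $\lesssim q^3\omega^2\log n$.

Furthermore, $E(q^3\sum_iN_i^2)\lesssim N$. To see this, write $q^3\sum_iN_i^2$ as the sum of $q^3N_i$ over the ordered pairs formed by a movable unit $i$ and another unit in its box. The expected number of such pairs is $\lesssim N$. Given the positions of a pair, $q$ and $N_i$ are each at most two plus a binomial variable of bounded mean.

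Combining (A.7)–(A.9) and summing over the blocks, the squared Hellinger distance between the data laws is at most a constant times

$$Ma^2\omega^2N\log n=\Delta^2N\log n/M.$$

*Choice of scales.* Choose $a$ so that

$$\Delta=c\min\Bigl\{ns^\gamma\min(s,u)^\beta,\ \Bigl(\frac M{N\log n}\Bigr)^{1/2}\Bigr\}\tag{A.10}$$

with $c$ small. Le Cam's argument gives $R_n^{\rm smooth}\gtrsim\Delta$ whenever $\Delta/\sqrt M\to\infty$.

If $\beta<(d-1)/(2\gamma)$, take $s=\ell n^{-\varepsilon}$ and $u=t$. The first entry in (A.10) is then at least $Mt^\beta n^{-\varepsilon(\gamma+\beta)}$.

If $\beta<d-\gamma-d\kappa/2$, take $s=n^{-1/d-\varepsilon}$ and $u=n^{-1/d}$. The first entry is then $n^{1-(\gamma+\beta)/d-\varepsilon(\gamma+\beta)}$.

In both cases $N=n^{-\varepsilon(d-1)}$. For small $\varepsilon>0$, both entries of (A.10) exceed $\sqrt M$ by a power of $n$. ∎

### A.6 Proof of Theorem 4

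The lower bounds follow by taking $p_0=p_1$.

For the upper bounds, note that the conclusions of Lemma 1 about $\hat g$ require only that the response probability be at least $\eta$. Let $\chi$ be a fixed smooth function with values in $[0,1]$, equal to one on $[1/4,3/4]^{d-1}$ and zero outside $[1/5,4/5]^{d-1}$. Replace $\hat g$ by $\hat g-\chi t\log^2n$. The new boundary has bounded $C^\gamma$ norm and lies below $g$, at distance at most $2t\log^2n$. In particular, $n\|e\|_1\lesssim M\log^2n$.

Both $\Omega=\{x:z\le\hat g(x')\}$ and the support of $e$ now lie in the class $Y=1$, where the respondents have subdensity $\lambda=p_1f$. Impose (3.2) only on the cubes contained in $\Omega$. The weights on the support of $e$ will be computed from observations in $\Omega$ alone. The error then has the same conditional law as if the response probability were $p_1$ everywhere.

In the rough model, each $x$ in the support of $e$ is within $Ch$ of a cube contained in $\Omega$. Define $W(x)$ by extending the polynomial $W_J$ from the nearest such cube. This applies to $W_J$ an integral operator whose kernel has size $\lesssim h^{-d}$ and range $\lesssim h$. The moment bounds of Sect. A.3 are therefore preserved up to constants. Comparison with the Taylor polynomial of $1/p_1$ again gives $|EW-1/p_1|\lesssim h^\beta$.

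In the smooth model, choose $\psi_d$ with support in $\{|y'|\le1,\ -C_0-1\le y_d\le-C_0\}$. Call $\hat g(x')-z$ the *depth* of $x$. The displacement in $A_u$ changes the depth by at most $Cu$. For each bandwidth $v$, the displacement in $S_v$ increases it by at least $(C_0-C)v$, where $C$ does not depend on $C_0$. For large $C_0$, the kernel $K(x,\cdot)$ is thus supported in $\Omega$ whenever $x$ has depth at least $-t_*$. So the whole recursion (3.3), evaluated on the support of $e$, uses only observations in $\Omega$. Every point involved is within $Ch$ of a cube contained in $\Omega$, and hence $|\xi|\lesssim n^{-c}$ there. The argument of Sect. A.4 now applies.

In both models, the larger value of $\|e\|_1$ replaces $\sqrt M$ by $\sqrt M\log n$ in (A.1). The logarithms in the bias are absorbed by $n^\varepsilon$. ∎

## References

Abadie, A., Imbens, G.W.: Large sample properties of matching estimators for average treatment effects. Econometrica **74**, 235–267 (2006)

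Arias-Castro, E., Pateiro-López, B., Rodríguez-Casal, A.: Minimax estimation of the volume of a set under the rolling ball condition. J. Am. Stat. Assoc. **114**, 1162–1173 (2019)

Aronow, P.M., Lopatto, P.: On rates attainable under random design: a negative answer to a problem of Robins. Preprint (2026; cited from memory)

Baldin, N., Reiß, M.: Unbiased estimation of the volume of a convex body. Stoch. Process. Appl. **126**, 3716–3732 (2016)

Chen, S., Han, F.: Limit theorems of matching estimators with a fixed number of matches. arXiv:2411.05758 (2024)

Efron, B., Stein, C.: The jackknife estimate of variance. Ann. Stat. **9**, 586–596 (1981)

Gayraud, G.: Estimation of functionals of density support. Math. Methods Stat. **6**, 26–46 (1997)

Han, F., Ding, P.: Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692 (2026)

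Heveling, M., Reitzner, M.: Poisson–Voronoi approximation. Ann. Appl. Probab. **19**, 719–736 (2009)

Holzmann, H., Meister, A.: Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494 (2024)

Horvitz, D.G., Thompson, D.J.: A generalization of sampling without replacement from a finite universe. J. Am. Stat. Assoc. **47**, 663–685 (1952)

Kolmogorov, A.N., Tikhomirov, V.M.: ε-entropy and ε-capacity of sets in functional spaces. Am. Math. Soc. Transl., Ser. 2 **17**, 277–364 (1961)

Korostelev, A.P., Tsybakov, A.B.: Minimax Theory of Image Reconstruction. Springer, New York (1993)

Lepski, O., Nemirovski, A., Spokoiny, V.: On estimation of the $L_r$ norm of a regression function. Probab. Theory Relat. Fields **113**, 221–253 (1999)

Liu, L., Mukherjee, R., Newey, W.K., Robins, J.M.: Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577 (2017)

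Newey, W.K., Robins, J.M.: Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138 (2018)

Ning, J., Cheng, P.E.: A comparison study of nonparametric imputation methods. Stat. Comput. **22**, 273–285 (2012). doi:10.1007/s11222-010-9223-y

Reitzner, M., Spodarev, E., Zaporozhets, D.: Set reconstruction by Voronoi cells. Adv. Appl. Probab. **44**, 938–953 (2012)

Robins, J.M., Rotnitzky, A., Zhao, L.P.: Estimation of regression coefficients when some regressors are not always observed. J. Am. Stat. Assoc. **89**, 846–866 (1994)

Robins, J., Li, L., Tchetgen, E., van der Vaart, A.: Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040 (2008)

Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A.: Semiparametric minimax rates. Electron. J. Stat. **3**, 1305–1321 (2009)

Rubin, D.B.: Inference and missing data. Biometrika **63**, 581–592 (1976)

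Wu, Y., Yang, P.: Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Stat. **47**, 857–883 (2019)
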